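\documentclass[a4paper,11pt]{scrartcl}
\usepackage{mathtools,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tT}{{\scriptscriptstyle\mathrm{T}}}
\newcommand{\one}{\boldsymbol{1}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}[proposition]{Remark}

\begin{document}
\title{A Short Existence Proof for Discrete Dynamic Transport between RGB Images}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give an elementary proof that the constrained and the penalized transport
model of Fitschen, Laus and Steidl~\cite{FLS16} have minimizers.
The original proof uses asymptotically level stable functions, the kernel of an
averaging matrix and a Moore-Penrose inverse.
We replace these tools by one telescoping sum and the theorem of Weierstrass.
The same few lines cover both models, unequal masses, mirror and periodic
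boundary conditions, every spatial dimension and every exponent $p>1$.
In addition, we verify that the minimal values are finite and obtain existence
for the model with a total variation prior.
\end{abstract}

%-----------------------------------------------------------------------
\section{Introduction}\label{sec:intro}
%-----------------------------------------------------------------------
Dynamic optimal transport in the sense of Benamou and Brenier~\cite{BB00}
joins two images by a flow of least kinetic energy.
Papadakis et al.~\cite{PPO14} discretized this problem on a staggered grid.
Fitschen, Laus and Steidl~\cite{FLS16} carried the discretization over to RGB
images by treating color as a third, periodic direction. To admit images of
different mass, they either impose the continuity equation in the least squares
sense or penalize its residual. Their main theoretical result
\cite[Proposition~2]{FLS16} says that both problems have a solution.
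In this paper we give a simpler proof of that result.

For many discrete transport models, existence follows from a standard argument:
the densities are nonnegative and have fixed mass, so they are bounded, and then
the energy bounds the momentum. See Baradat et al.~\cite[Appendix~A.2]{BBV26} for
a recent instance and Erbar et al.~\cite[Lemma~2.5]{ERSS17} for the estimate on
graphs. All three premises of this argument are missing in \cite{FLS16}.
The intermediate images need not be nonnegative, their mass is not conserved,
and the kinetic energy sees only averages of the momentum, which can vanish for
arbitrarily large momenta.

We know of two earlier proofs for these models. The first one
\cite[Theorem~1]{FLS15} concerns the constrained model with $p=2$ and equal
masses. It eliminates the density by a Moore-Penrose inverse, compares growth
rates, and splits the momentum along the kernel of the averaging matrix.
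The second one \cite{FLS16} covers both models. It examines their recession
functions, again by means of the kernel and the Moore-Penrose inverse, and then
applies the existence theorem for asymptotically level stable functions
\cite[Corollary~3.4.2]{AT03}. Both proofs are written for one spatial dimension
and need a separate case for periodic grids of even length.

Related models have also been treated by duality. Chizat et
al.~\cite[Proposition~2.7]{CPSV15} apply the Fenchel-Rockafellar theorem to
continuous unbalanced transport, and Chen et al.~\cite[Proposition~3.1]{CLZ25}
verify Slater's condition for a different staggered scheme with equal masses.
Both use a dual potential which is affine in time and constant in space.
For a discrete Wasserstein-Fisher-Rao model with constraints we refer to
Nishino et al.~\cite{NBNC25}.

Our proof rests on two observations. First, neither the momentum nor the density
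has to be bounded. It suffices to bound their averages and the residual, since
these quantities range over an affine space, which is automatically closed.
This removes all kernel computations and case distinctions.
Second, multiplying the residual by the time variable and summing gives the
total averaged mass, up to a constant. This replaces mass conservation.
The ingredients themselves are not new. The averages serve as auxiliary
variables in the algorithms of \cite{PPO14,FLS16}, the pointwise bound on the
averaged momentum occurs for $p=2$ in \cite{FLS15}, and our multiplier is
essentially the potential of \cite{CPSV15,CLZ25}. Our contribution is to combine
them into a proof which needs neither duality nor asymptotic analysis, and not
even convexity.

The paper has the following structure: Section~\ref{sec:models} states the two
models. Section~\ref{sec:existence} contains the existence proof, followed by
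some complements, and Section~\ref{sec:conclusions} concludes.
The Appendix matches our notation with that of \cite{FLS16}.

%-----------------------------------------------------------------------
\section{Discrete Transport Models}\label{sec:models}
%-----------------------------------------------------------------------
We fix a grid of $n=N_1\cdots N_d$ cells in $[0,1]^d$, a number $P\ge2$ of time
steps and two nonnegative images $f_0,f_1\in\R^n$. Signals correspond to $d=1$,
and RGB images to $d=3$, $N_3=3$. The unknowns are the intermediate images
$f=(f^k)_{k=1}^{P-1}$, $f^k\in\R^n$, and the momenta $m=(m^k)_{k=1}^P$, where
each $m^k$ has one real value per cell face. Superscripts of these variables
denote time steps, and we put $f^0\coloneqq f_0$, $f^P\coloneqq f_1$.

For $d=1$ and $N=N_1$, the averages and differences of a momentum
$w=(w_j)_{j=0}^N$ are
\begin{equation}\label{SD}
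(Sw)_j\coloneqq\tfrac12(w_{j-1}+w_j),\qquad
(Dw)_j\coloneqq N(w_{j-1}-w_j),\qquad j=1,\dots,N,
\end{equation}
where $w_0=w_N=0$ (mirror boundary) or $w_0=w_N$ (periodic boundary).
For $d>1$, each direction carries one of these two boundary conditions,
$(Sw)_j\in\R^d$ collects the $d$ averages in cell $j$, and $(Dw)_j$ is the sum of
the $d$ differences. The differences cancel along each grid line, so that
\begin{equation}\label{noflux}
\one^\tT Dw=0\qquad\text{for all } w,
\end{equation}
where $\one$ is the vector of ones. The averaged momentum, the averaged density
and the residual of the continuity equation are given for $k=1,\dots,P$ by
\begin{equation}\label{uvr}
u^k\coloneqq Sm^k,\qquad
v^k\coloneqq\tfrac12(f^{k-1}+f^k),\qquad
r^k\coloneqq Dm^k+P(f^{k-1}-f^k).
\end{equation}
For $p\in(1,\infty)$, the kinetic energy is
$\|J_p(u,v)\|_1=\sum_{j,k}J_p(u^k_j,v^k_j)$, where
\[
J_p(x,y)\coloneqq
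\begin{cases}
\frac{|x|^p}{p\,y^{p-1}}&\text{if } y>0,\\
0&\text{if }(x,y)=(0,0),\\
+\infty&\text{otherwise},
\end{cases}
\qquad (x,y)\in\R^d\times\R .
\]
By this definition we have for every $\mu\in[0,\infty)$ that
\begin{equation}\label{level}
J_p(x,y)\le\mu
\quad\Longleftrightarrow\quad
y\ge0\ \text{ and }\ |x|^p\le p\mu\,y^{p-1}.
\end{equation}
The condition on the right is closed, so $J_p$ is lower semicontinuous.

Let $\tau_0\coloneqq\min_{(m,f)}\|r\|_2^2$, and let
$\mathcal C\coloneqq\{(m,f):\|r\|_2^2\le\tau_0\}$ be the set of least squares
solutions of the continuity equation. Its indicator function
$\iota_{\mathcal C}$ is $0$ on $\mathcal C$ and $+\infty$ elsewhere.
With $\lambda>0$, the two problems posed in \cite{FLS16} for $p\in(1,2]$ are the
following.

\medskip\noindent
\textbf{Constrained Transport Problem}:
\begin{equation}\label{constrained}
\argmin_{(m,f)}\ E(m,f)\coloneqq\|J_p(u,v)\|_1+\iota_{\mathcal C}(m,f).
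\end{equation}
\textbf{Penalized Transport Problem}:
\begin{equation}\label{penalized}
\argmin_{(m,f)}\ E_\lambda(m,f)\coloneqq\|J_p(u,v)\|_1+\lambda\|r\|_2^2 .
\end{equation}
Both functionals have the form
\[
G(u,v,r)\coloneqq\|J_p(u,v)\|_1+\Phi(r),
\]
where $\Phi$ is the indicator function of the ball $\{\|r\|_2^2\le\tau_0\}$ or
$\Phi=\lambda\|\cdot\|_2^2$. In either case $\Phi$ is nonnegative and lower
semicontinuous, and its level sets are bounded.

%-----------------------------------------------------------------------
\section{Existence of Minimizers}\label{sec:existence}
%-----------------------------------------------------------------------
The only theorem we use is that of Weierstrass: a lower semicontinuous function
attains its infimum on a nonempty compact set.

\begin{proposition}\label{prop:existence}
For every $p\in(1,\infty)$, the functionals $E$ and $E_\lambda$ in
\eqref{constrained} and \eqref{penalized} attain their infima.
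\end{proposition}

\begin{proof}
As $(m,f)$ varies, the triples $(u,v,r)$ in \eqref{uvr} form an affine subspace
$\mathcal A$ of a finite-dimensional space, hence a closed set. It suffices to
minimize $G$ over $\mathcal A$, since every preimage $(m,f)$ of a minimizer
solves the problem. As $G$ is nonnegative and lower semicontinuous, by the
theorem of Weierstrass we only have to show that the closed sets
\[
L_\mu\coloneqq\{(u,v,r)\in\mathcal A: G(u,v,r)\le\mu\},\qquad \mu\in[0,\infty),
\]
are bounded. With $t_k\coloneqq(k-\frac12)/P$, the definitions \eqref{uvr} give
\[
v^k-t_kr^k=kf^k-(k-1)f^{k-1}-t_kDm^k .
\]
We sum over all cells and all $k$. The last term drops out by \eqref{noflux} and
the rest of the right-hand side telescopes, so that on $\mathcal A$ we have
\begin{equation}\label{mass}
\sum_{k=1}^P\one^\tT v^k=P\,\one^\tT f_1+\sum_{k=1}^P t_k\,\one^\tT r^k .
\end{equation}
On $L_\mu$, every summand of $G$ is at most $\mu$. Thus $r$ is bounded, because
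$\Phi(r)\le\mu$. Next, $v$ is bounded, because its entries are nonnegative by
\eqref{level} and have a bounded sum by \eqref{mass}. Finally, $u$ is bounded,
because $|u^k_j|^p\le p\mu\,(v^k_j)^{p-1}$ by \eqref{level}.
\end{proof}

For the minimizers to be meaningful, the functionals must not be identically
$+\infty$. This is stated without proof in \cite{FLS15,FLS16}, so we add a
verification. It uses spatially constant intermediate images, as is done for
equal masses in \cite{CLZ25}.

\begin{proposition}\label{prop:finite}
The minimal values of $E$ and $E_\lambda$ are finite.
\end{proposition}

\begin{proof}
For $(m,f)=(0,0)$ we have $u=0$ and $v\ge0$. Hence $E_\lambda(0,0)<\infty$, and
$E(0,0)=0$ if $f_0=f_1=0$. It remains to consider $E$ when the masses
$M_i\coloneqq\one^\tT f_i$, $i=0,1$, are not both zero. Set
\[
f^k\coloneqq\tfrac1n\Bigl(\bigl(1-\tfrac kP\bigr)M_0+\tfrac kP M_1\Bigr)\one,
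\qquad k=1,\dots,P-1 .
\]
Since $P\ge2$, all entries of $v$ are positive, so the kinetic energy is finite
for every $m$.

The range of $D$ contains the difference $e_i-e_j$ of the unit vectors of any two
adjacent cells. As the grid is connected, it contains every vector with entry
sum zero, in particular $\frac{M_0-M_1}{n}\one-P(f^{k-1}-f^k)$. We can therefore
choose $m$ such that $r^k=\frac{M_0-M_1}{n}\one$ for $k=1,\dots,P$.
By \eqref{noflux} and \eqref{uvr}, every residual has the same entry sum
$P(M_0-M_1)$, and among all vectors with a given entry sum the constant one has
the least Euclidean norm. Thus $(m,f)\in\mathcal C$ and $E(m,f)<\infty$.
\end{proof}

The following remarks are not needed for the above proofs.

\begin{remark}\label{rem:priors}
By the recursion $f^k=2v^k-f^{k-1}$, $f^0=f_0$, the variable $f$ is an affine
function of $v$. Adding a lower semicontinuous prior $R(f)\in[0,+\infty]$ thus
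keeps $G$ lower semicontinuous and can only shrink the sets $L_\mu$, so
Proposition~\ref{prop:existence} remains true. This covers two variants suggested
in {\rm\cite[Sections~3 and~6]{FLS16}}, namely the constrained model with a total
variation prior and the penalized model with the range constraint $0\le f\le1$.
The points in the proof of Proposition~\ref{prop:finite} show that their minimal
values are finite as well.
\end{remark}

\begin{remark}\label{rem:coercive}
For signals and RGB images, the map $(m,f)\mapsto(u,v,r)$ is injective, so our
proof shows that $E$ and $E_\lambda$ are even coercive. Indeed, $v$ determines
$f$, and then $r$ determines $Dm^k$. For $d=1$ we recover
$m^k_{j-1}=u^k_j+\frac1{2N}(Dm^k)_j$. For RGB images, with two mirror directions
and a periodic one of odd length $3$, already $S$ is injective.

On other grids coercivity can fail. Let $d=2$ with periodic boundaries and
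$N_1=N_2$ even. The momentum with values $(-1)^{j_1+j_2}$ and $-(-1)^{j_1+j_2}$
on the forward faces of the cell $(j_1,j_2)$ in the first and second direction,
respectively, lies in $\ker S\cap\ker D$. Hence the set of minimizers contains a
line. Proposition~\ref{prop:existence} includes this case, since its proof never
bounds $m$.
\end{remark}

\begin{remark}\label{rem:unique}
Minimizers need not be unique for $d=1$ either. We recall the example of
{\rm\cite[Remark~4]{FLS16}}. For periodic boundaries and even $N$, the
alternating vector $a_j\coloneqq(-1)^{j-1}$ fulfills $Sa=0$ and $Da=-2Na$.
Let $f_1=f_0+\gamma a$ with $0\le\gamma<\min f_0$. For $c_0=0$, $c_P=\gamma$ and
arbitrary $c_1,\dots,c_{P-1}\in[0,\min f_0]$, the choice
\[
f^k=f_0+c_ka,\qquad m^k=\tfrac{P}{2N}(c_{k-1}-c_k)\,a
\]
gives $u=0$, $v\ge0$ and $r=0$. Therefore $E=E_\lambda=0$ at all these points.
\end{remark}

%-----------------------------------------------------------------------
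\section{Summary and Conclusions}\label{sec:conclusions}
%-----------------------------------------------------------------------
We have shown the following:
\begin{itemize}
\item[i)] The existence result of \cite{FLS16} follows from the identity
\eqref{mass} and the theorem of Weierstrass, once the problems are written in
the variables $(u,v,r)$.
\item[ii)] The proof of Proposition~\ref{prop:existence} uses nothing about the
spatial discretization except the linearity of $S$ and $D$ and the relation
$\one^\tT D=0$. Therefore the dimension, the choice of mirror or periodic
boundaries and the parity of the grid play no role.
\item[iii)] The result holds for all $p>1$, the minimal values are finite, and
nonnegative lower semicontinuous priors do not affect attainment.
\end{itemize}
The conjecture in \cite[Remark~4]{FLS16}, that in the setting considered there
the minimizer is unique apart from the example recalled in
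Remark~\ref{rem:unique}, is not addressed by our argument.

\appendix
%-----------------------------------------------------------------------
\section{Relation to the Tensor Product Notation}\label{sec:app}
%-----------------------------------------------------------------------
In \cite{FLS16}, the models for $d=1$ are written with the matrices
$S_N,D_N\in\R^{N-1,N}$, whose $j$-th rows are $\frac12(e_j+e_{j+1})^\tT$ and
$N(e_{j+1}-e_j)^\tT$. Their periodic versions have an additional row $j=0$, where
$e_0\coloneqq e_N$. The transposes of these matrices are our operators $S$ and
$D$ in \eqref{SD}. The remaining quantities used there are
\begin{align*}
S_{\rm m}&=I_P\otimes S, & S_{\rm f}&=S_P^\tT\otimes I_N, &
f^+&=\tfrac12\,(f_0^\tT,\boldsymbol 0,f_1^\tT)^\tT,\\
D_{\rm m}&=I_P\otimes D, & D_{\rm f}&=D_P^\tT\otimes I_N, &
f^-&=P\,(-f_0^\tT,\boldsymbol 0,f_1^\tT)^\tT .
\end{align*}
The $k$-th blocks of $S_{\rm f}f$ and $D_{\rm f}f$ are $\frac12(f^{k-1}+f^k)$ and
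$P(f^{k-1}-f^k)$ with the terms $f^0$ and $f^P$ left out. The vectors $f^+$ and
$-f^-$ supply exactly these terms. Hence
\[
u=S_{\rm m}m,\qquad v=S_{\rm f}f+f^+,\qquad r=D_{\rm m}m+D_{\rm f}f-f^-,
\]
and \eqref{constrained}, \eqref{penalized} are the problems (9), (10) of
\cite{FLS16}. The RGB models of \cite[Appendix~C]{FLS16} apply these operators in
each spatial direction, which is our case $d=3$.

\end{document}
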